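# A Short Proof of the Approximation Guarantee of Distributed Pareto Optimization under Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subset selection asks for at most $k$ items that maximize a monotone set function. When the items are spread over $m$ machines and evaluations are noisy, the DPONSS algorithm of Qian retains a provable approximation guarantee. The existing proof follows all machines through $km$ phases, assumes that none of them ever makes a selection error, and imports the analysis of the centralized PONSS algorithm. In this paper, we give a short and self-contained proof. It examines one iteration on one machine, which yields a linear recurrence that is solved by induction. The guarantee is recovered in full under both multiplicative and additive noise. In addition, the factor $m$ and all logarithmic factors disappear from the bounds on the number of iterations and the failure probability, and the probability bound remains valid however long the algorithm runs.**

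***Index Terms*—Subset selection, noise, Pareto optimization, distributed algorithms, approximation guarantee, fitness levels.**

## I. Introduction

Choosing variables for a regression model, sites for sensors, or seed users in a social network are all instances of *subset selection*: given a ground set $V$, a monotone objective $f$ and a budget $k$, find a set attaining

$$\mathrm{OPT}=\max\{f(S)\mid S\subseteq V,\ |S|\le k\}.$$

The greedy algorithm has approximation ratio $1-1/e$ for submodular $f$ [6], and $1-e^{-\gamma}$ for $f$ with submodularity ratio $\gamma$ [2]. Evolutionary algorithms that treat the subset size as a second objective, such as POSS, match these ratios [4], [10]. Crawford [1] showed that nearly the same ratios are reached sooner in expectation.

Qian et al. extended POSS to distributed data (DPOSS [8]) and to noisy evaluations (PONSS [9]). A more recent noise-tolerant variant has been studied empirically [11]. Qian [7] combined the first two extensions in the DPONSS algorithm. The main result of that paper, its Theorem 4, states that under multiplicative noise of level $\epsilon$, the output $s$ satisfies $|s|\le k$ and

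$$f(s)\ge\frac{1-\epsilon}{1+\epsilon}\,(1-e^{-\gamma_{\min}})\max\left\{\frac{\alpha}{m},\frac{\gamma_{\emptyset,k}}{k}\right\}\mathrm{OPT}. \tag{1}$$

The notation is defined in Section II. With $\Lambda=(\log k+\log m)(1+\log m)$, the theorem uses $O(Bk^2n_{\max}\Lambda)$ iterations per machine and has success probability

$$\tfrac12\left(1-O\big(k^2mn_{\max}\Lambda/B^{2\delta}\big)\right). \tag{2}$$

The only proof we know is the original one. It tracks the progress of the slowest machine, together with the number of machines that are equally slow, through $km$ phases of varying lengths. It does so under the hypothesis that no machine ever loses a best solution in a tournament, and then bounds the failure of this hypothesis over all machines and iterations. The underlying estimates are taken from Lemma 1 of [8] and the proof of Theorem 5 of [9].

Our proof rests on two observations. First, only one machine matters, and it is determined before the run starts. Second, tournament errors need not be excluded, because a lost solution can be rebuilt. If $u_j(t)$ is the probability that this machine lacks a solution of quality level $j$ after $t$ iterations, then

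$$u_j(t+1)\le(1-p)\,u_j(t)+p\,u_{j-1}(t)+q,$$

where $p$ bounds the chance of a useful mutation and $q$ that of a harmful tournament. This inequality replaces the synchronization of machines, the phases, and the hypothesis on the whole run.

Several ingredients are known, and we prove each of them in full. The quality levels and the greedy step in Lemma 2 come from [2], [4], [6], [10]. Lemma 1 is essentially Lemma 1 of [8], whose submodular case appears in [5]. The reliability of $\theta$-domination and the tournament product in Lemma 3 come from [9]; we bound that product by telescoping instead of an integral estimate. Linear recurrences for level probabilities were used by Eremeev [3, Proposition 3] for non-elitist single-objective algorithms. Our contribution is the reduction of the DPONSS guarantee to one such recurrence.

Section II fixes the problem and the algorithms, Section III contains the proof, and Section IV concludes.

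## II. Preliminaries

### A. Subset Selection

Let $[n]=\{1,\dots,n\}$, $|V|=n$ and $k\in[n]$. Throughout, $f:2^V\to\mathbb R$ is monotone non-decreasing with $f(\emptyset)=0$, and $\Delta(v\mid S)=f(S\cup\{v\})-f(S)$. We state the two usual submodularity ratios with their denominators cleared.

**Definition 1** (Submodularity Ratios [2], [12]). *The ratios $\gamma_{S,k}$ and $\alpha$ are the largest numbers in $[0,1]$ such that*

$$\sum_{v\in W}\Delta(v\mid L)\ge\gamma_{S,k}\big(f(L\cup W)-f(L)\big)\quad\text{for } L\subseteq S,\ W\subseteq V\setminus L,\ |W|\le k, \tag{3}$$

$$\Delta(v\mid L)\ge\alpha\,\Delta(v\mid W)\quad\text{for } L\subseteq W\subseteq V,\ v\notin W. \tag{4}$$

Put $\gamma_{\min}=\min_{|S|=k-1}\gamma_{S,k}$. Every $L$ with $|L|\le k-1$ lies in a set of size $k-1$, so Eq. (3) holds for all such $L$ with the constant $\gamma_{\min}$.

### B. Noisy Subset Selection

An evaluation of $x\subseteq V$ returns a random value $F(x)$.

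**Definition 2** (Noise Models). *The noise is multiplicative if every evaluation obeys $(1-\epsilon)f(x)\le F(x)\le(1+\epsilon)f(x)$, and additive if every evaluation obeys $|F(x)-f(x)|\le\epsilon$.*

As in Eq. (14) of [7], we assume that for some $\delta\in[0,1/2)$,

$$\Pr\big(F(x)>F(z)\big)\ge\tfrac12+\delta\quad\text{whenever } f(x)>f(z). \tag{5}$$

**Definition 3** ($\theta$-Domination [9]). *A set $x$ weakly dominates $z$ if $|x|\le|z|$ and*

$$F(x)\ge\tfrac{1+\theta}{1-\theta}F(z)\ \text{ (multiplicative noise, } \theta<1),\qquad F(x)\ge F(z)+2\theta\ \text{ (additive noise)}.$$

*It dominates $z$ if, in addition, the inequality on sizes or the one on values is strict.*

PONSS evolves a population $P$ holding at most $B\ge1$ sets of each size. Sets of size at least $2k$ are given the value $-\infty$.

---

**Algorithm 1** PONSS [9] on a ground set $X$, with parameters $T,\theta,B$

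Start from $P=\{\emptyset\}$ and perform $T$ iterations of the following steps.

1. *Mutation.* Pick a uniformly random member of $P$. Flip the membership of each item of $X$ independently with probability $1/|X|$, obtaining the offspring $y$.
2. *Domination.* Unless a member of $P$ dominates $y$, delete the members that $y$ weakly dominates and insert $y$.
3. *Tournament.* Let $Q=\{z\in P\mid |z|=|y|\}$. If $|Q|=B+1$, play $B$ matches. In each match, draw two distinct members of $Q$ uniformly at random, evaluate both, and take the one with the larger value out of $Q$, breaking ties randomly. The winners stay in $P$, and the one set left in $Q$ is deleted from $P$.

Return a set with the largest $F$ value among the members of $P$ of size at most $k$.

---

The empty set can be displaced only by itself, and it dominates every set of size at least $2k$. Hence, between iterations,

$$\emptyset\in P\quad\text{and}\quad|P|\le2kB. \tag{6}$$

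### C. Large-scale Noisy Subset Selection

Let $V_1,\dots,V_m$ be an arbitrary partition of $V$, with $n_i=|V_i|$ and $n_{\max}=\max_i n_i$.

---

**Algorithm 2** DPONSS [7], with parameters $T_1,\dots,T_{m+1},\theta,B$

1. For each $i\in[m]$, obtain $s_i$ from $T_i$ iterations of PONSS on $V_i$.
2. Obtain $s_{m+1}$ from $T_{m+1}$ iterations of PONSS on $s_1\cup\dots\cup s_m$.
3. Return a set $s$ with the largest $F$ value among $s_1,\dots,s_{m+1}$.

---

We make explicit two conventions on which the analysis in [7] also relies. The evaluations in a match are fresh, so Eq. (5) applies to them whatever happened earlier. In the last step of Algorithm 2, each $s_i$ keeps the $F$ value with which it was selected.

## III. Theoretical Analysis of DPONSS

In this section, $\theta\ge\epsilon$ and Eq. (5) holds. Lemma 1 identifies the machine to be analyzed. Lemmas 2 and 3 bound what one iteration on it can gain and lose, and Theorem 1 combines them.

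**Lemma 1.** *There are $i\in[m]$ and $A\subseteq V_i$ with $|A|\le k$ and $f(A)\ge\max\{\alpha/m,\gamma_{\emptyset,k}/k\}\cdot\mathrm{OPT}$.*

*Proof.* Let $O$ be optimal, and let $A=O\cap V_i$ have the largest $f$ value among the pieces $O\cap V_1,\dots,O\cap V_m$. Each item of $O$ lies in some piece, so Eq. (3) and monotonicity give

$$\gamma_{\emptyset,k}\,\mathrm{OPT}\le\sum_{v\in O}f(\{v\})\le kf(A).$$

Now order $O$, and let $O_v$ be the set of items preceding $v$. Eq. (4) and telescoping give

$$\alpha\,\mathrm{OPT}=\sum_{v\in O}\alpha\,\Delta(v\mid O_v)\le\sum_{h=1}^m\sum_{v\in O\cap V_h}\Delta(v\mid O_v\cap V_h)=\sum_{h=1}^m f(O\cap V_h)\le mf(A).\qquad\square$$

Fix $i$ and $A$, which do not depend on the run, and consider PONSS on $V_i$. For $0\le j\le k$, call a set $x$ *$j$-good* if

$$|x|\le j\quad\text{and}\quad f(A)-f(x)\le(1-\gamma_{\min}/k)^j f(A).$$

Call a collection of sets $j$-good if one of its members is. Put

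$$p=\frac{1}{2ekBn_i},\qquad q=\frac{1}{(B+1)^{1+2\delta}}.$$

In the next two lemmas, $j\in[k]$, $P$ is the population at the start of an iteration, and $y$ is the offspring. Probabilities are conditional on the run so far, which in Lemma 3 includes $y$.

**Lemma 2** (Gain). *If $P$ is $(j-1)$-good but not $j$-good, then $y$ is $j$-good with probability at least $p$.*

*Proof.* Let $x\in P$ be $(j-1)$-good. As $x$ is not $j$-good, $f(x)<f(A)$, and so $1\le|A\setminus x|\le k$. By Eq. (3) and monotonicity,

$$\sum_{v\in A\setminus x}\Delta(v\mid x)\ge\gamma_{\min}\big(f(A)-f(x)\big).$$

The item $v$ with the largest term therefore satisfies

$$f(A)-f(x\cup\{v\})\le(1-\gamma_{\min}/k)\big(f(A)-f(x)\big),$$

so $x\cup\{v\}$ is $j$-good. By Eq. (6), the mutation step picks $x$ and flips only $v$ with probability $\frac1{|P|}\cdot\frac1{n_i}(1-\frac1{n_i})^{n_i-1}\ge p$. $\square$

**Lemma 3** (Loss). *Under either noise model, if $P\cup\{y\}$ is $j$-good, then the next population fails to be $j$-good with probability at most $q$.*

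*Proof.* Suppose that $x$ weakly dominates a $j$-good set $z$. Since $\theta\ge\epsilon$, the two noise models give, respectively,

$$f(x)\ge\frac{F(x)}{1+\epsilon}\ge\frac{F(z)}{1-\epsilon}\ge f(z),\qquad f(x)\ge F(x)-\epsilon\ge F(z)+\epsilon\ge f(z).$$

As $|x|\le|z|$, the set $x$ is also $j$-good. The domination step discards a set only when it keeps one that weakly dominates it. Hence the population is $j$-good after that step.

The tournament deletes a single set. It can thus do harm only if $Q$ has exactly one $j$-good member $z$, and $z$ wins no match. The other members of $Q$ then have the same size as $z$ and strictly smaller $f$ values. While $z\in Q$ and $|Q|=r$, the next match involves $z$ with probability $2/r$, and by Eq. (5), $z$ then wins with probability at least $1/2+\delta$. So $z$ wins no match with probability at most

$$\prod_{r=2}^{B+1}\left(1-\frac{1+2\delta}{r}\right)\le\prod_{r=2}^{B+1}\left(1-\frac1r\right)^{1+2\delta}=q,$$

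by Bernoulli's inequality and telescoping. $\square$

**Theorem 1.** *Let $f$ be monotone, let the noise be multiplicative and satisfy Eq. (5), and let $\theta\ge\epsilon$ and $\lambda\ge0$. If $T_h\ge4eBk(k+\lambda)n_h$ for all $h\in[m]$, then with probability at least*

$$1-\frac{e^{-\lambda}}{2}-\frac{2ek^2n_{\max}}{B^{2\delta}}, \tag{7}$$

*the output $s$ of DPONSS satisfies $|s|\le k$ and Eq. (1).*

*Proof.* Let $P_t$ be the population of machine $i$ after $t$ iterations, and let $u_j(t)$ be the probability that $P_t$ is not $j$-good. The empty set is $0$-good, so $u_0(t)=0$ by Eq. (6).

For $j\in[k]$, the probability that $P_t$ is $(j-1)$-good but not $j$-good is at least $u_j(t)-u_{j-1}(t)$. By Lemma 2, $P_t\cup\{y\}$ therefore fails to be $j$-good with probability at most $u_j(t)-p\,(u_j(t)-u_{j-1}(t))$. Lemma 3 then gives

$$u_j(t+1)\le(1-p)\,u_j(t)+p\,u_{j-1}(t)+q. \tag{8}$$

We claim that for $0\le j\le k$,

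$$u_j(t)\le\frac{jq}{p}+2^{j-1}\left(1-\frac p2\right)^t. \tag{9}$$

This is clear if $j=0$ or $t=0$. Induction on $t$ gives the remaining cases, since substituting Eq. (9) into Eq. (8) yields

$$u_j(t+1)\le\frac{(1-p)jq}{p}+(j-1)q+q+2^{j-1}\left(1-p+\frac p2\right)\left(1-\frac p2\right)^t=\frac{jq}{p}+2^{j-1}\left(1-\frac p2\right)^{t+1}.$$

As $pT_i/2\ge k+\lambda$, it follows that

$$u_k(T_i)\le\frac{kq}{p}+2^{k-1}e^{-k-\lambda}\le\frac{2ek^2n_{\max}}{B^{2\delta}}+\frac{e^{-\lambda}}2.$$

Thus, with at least the probability in Eq. (7), the final population of machine $i$ contains a $k$-good set $x$. This set has $|x|\le k$ and $f(x)\ge(1-e^{-\gamma_{\min}})f(A)$. The output rules of the two algorithms give $|s|\le k$ and

$$(1+\epsilon)f(s)\ge F(s)\ge F(s_i)\ge F(x)\ge(1-\epsilon)f(x). \tag{10}$$

Lemma 1 now yields Eq. (1). $\square$

The additive case differs only in the last step.

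**Theorem 2.** *Assume the hypotheses of Theorem 1 with additive instead of multiplicative noise. With at least the probability in Eq. (7), the output satisfies $|s|\le k$ and*

$$f(s)\ge(1-e^{-\gamma_{\min}})\max\left\{\frac{\alpha}{m},\frac{\gamma_{\emptyset,k}}{k}\right\}\mathrm{OPT}-2\epsilon.$$

*Proof.* Lemmas 1–3 hold under both noise models. In the preceding proof, replace Eq. (10) by $f(s)+\epsilon\ge F(s)\ge F(s_i)\ge F(x)\ge f(x)-\epsilon$. $\square$

We close by comparing these statements with the earlier ones.

**Remark 1.** *Taking $\lambda=0$ in Theorems 1 and 2 gives Theorems 4 and 5 of [7], with the same approximation bounds and the following parameters.*

| | Iterations per first-round machine | Success probability |
|---|---|---|
| [7] | $O(Bk^2n_{\max}\Lambda)$ | $\frac12\big(1-O(k^2mn_{\max}\Lambda/B^{2\delta})\big)$ |
| This paper | $\lceil4eBk^2n_{\max}\rceil$, or any larger number | $\frac12\big(1-4ek^2n_{\max}/B^{2\delta}\big)$ |

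The union bound behind Eq. (2) weakens as the run gets longer, whereas the bound in Eq. (9) improves. As $\lambda$ grows, Eq. (7) tends to $1-2ek^2n_{\max}/B^{2\delta}$.

**Remark 2.** *For $m=1$, the set $A$ constructed in Lemma 1 is optimal. Applied to $s_1$, the same proof gives the ratio $\frac{1-\epsilon}{1+\epsilon}(1-e^{-\gamma_{\min}})$ of the centralized PONSS algorithm [9] after $\lceil4eBk^2n\rceil$ iterations, compared with $2eBk^2n\log 2k$ in [9].*

## IV. Conclusion

We have derived the approximation guarantee of DPONSS from a one-step recurrence on a single machine. The proof is elementary, uses no earlier analysis as a black box, and gives sharper bounds on the number of iterations and the success probability. Like the original result, it is informative only when $B^{2\delta}$ exceeds a constant multiple of $k^2n_{\max}$. The experiments in [7] use $B=k$, and explaining their success at such small values of $B$ requires further work.
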